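# Exact estimation rates in a spatial autoregressive model using truncated signatures of heavy-tailed curves

Claude

*Autonomous unpublished manuscript*

---

Signatures have been recommended for spatial autoregression because they apply to processes that are not square-integrable. We determine how well the model can be estimated in that situation, for i.i.d. curves, a fixed truncation order and non-degenerate row-normalized weights. For every law of the curves with a non-constant regression function, the quasi-maximum likelihood estimator of the autoregressive parameter matches a lower bound valid for all estimators under Gaussian disturbances.

For piecewise linear curves with Student-type increments and no time channel, we obtain the exact rate of every identifiable combination of the slope coefficients. It is determined by the longest weakly increasing runs of the words indexing the signature. We also show by example that truncating below the true order can make the estimator inconsistent.

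---

## 1 Introduction

In spatial functional regression, a response $Y_i$ and a curve $X_i$ are observed in each of $N$ spatial units, and each response depends on its neighbors through a parameter $\rho^*$. When the spatial weights are of order $1/h_N$, the classical rate for $\rho^*$ can be as slow as $\sqrt{h_N/N}$ (Lee, 2004; Ahmed et al., 2022). Hayes and Levin (2024) gave related lower bounds for least squares with light-tailed covariates.

Following Fermanian (2022), Frévent (2023) let the curves enter this model through their signatures. She gave the rate $N^{-1/2}$ for a suitably penalized estimator (PenSSAR), and the rate $\sqrt{h_N/N}$ for an estimator of $\rho^*$ based on projections (ProjSSAR). One of her main arguments for signatures is that they cover processes which are not square-integrable. A continuous curve always belongs to $\mathcal L^2([0,1])$, so we read this as $\mathbb E\|X\|_{\mathcal L^2}^2=\infty$.

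Her theorems do not address this case, since they assume a bounded design or moment conditions. Later rates for unnormalized signatures also rely on moments. Horvath et al. (2026) assume fourth moments for least squares, and Bayer and Kellermann (2026) assume a square-integrable signature even in their heavy-tailed setting.

We study the model with i.i.d. curves and a fixed truncation order, and obtain three results. The lower bounds are for Gaussian disturbances.

1. A single truncated moment of the regression function decides which rates are attainable for $\rho^*$, for any $1\le h_N\le N$. The rate $\sqrt{h_N/N}$ can be improved if and only if this function has infinite variance (Theorem 1).
2. For piecewise linear curves in $\mathbb R^p$ with Student-type increments of tail index $\nu$, we find the order of every eigenvalue of the design and the exact rates (Theorems 2 and 3). Homogeneity suggests the rate $N^{-d/\nu}$ for the coefficients of order $d$. In fact, for $\nu<2$ and enough segments, their joint rate is $N^{-1/\nu}$ if $d\le p$ and $N^{-2/\nu}$ for every $d>p$, up to logarithms which we determine.
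3. For every $\nu$ and every fixed working order, there is a model of higher order in which both the penalized and the projection estimators of $\rho^*$ are inconsistent (Theorem 4).

It is well known that heavy tails can accelerate estimation in linear models (Davis, Knight and Liu, 1992; Davis and Wu, 1997). The difficulty here is that signature coefficients are large together, so the rates depend on which of their combinations cancel. The linear span of the signatures of piecewise linear paths was determined by Lotter and Preiß (2026), and bases described by monotone runs go back to Roby (1970). We do not claim this linear algebra as new. To our knowledge, the orders of the eigenvalues and the resulting statistical bounds are new.

Section 2 presents the model and the theorems. Section 3 draws two consequences, Section 4 treats a process from the simulation study of Frévent (2023), and Section 5 discusses the results. The proofs are in the Appendix.

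## 2 The signatures-based model without moment conditions

### 2.1 Concept of runs

Fix $p\ge2$ and $D\ge1$. For a word $w=(i_1,\dots,i_d)$ with letters in $\{1,\dots,p\}$, let $e_w=e_{i_1}\otimes\dots\otimes e_{i_d}$. The $e_w$ with $|w|\le D$, including $e_\emptyset=1$, form an orthonormal basis of a space $T^D$ of dimension $s$. The truncated signature of a continuous curve $X:[0,1]\to\mathbb R^p$ of bounded variation is
$$
\mathcal S^D(X)=\sum_{|w|\le D}\mathcal S_w(X)e_w,\qquad 
\mathcal S_w(X)=\int_{t_1<\dots<t_d}\mathrm dX^{(i_1)}(t_1)\cdots \mathrm dX^{(i_d)}(t_d),\qquad \mathcal S_\emptyset=1 .
$$

**Definition 1** (Runs and type). The *runs* of $w$ are its maximal weakly increasing blocks of consecutive letters. The *type* of $w$ is $(r,j)$, where $r$ is the largest length of a run and $j$ is the number of runs of that length. The empty word has type $(0,0)$. Types are ordered lexicographically.

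**Definition 2** (Run basis). The tensor $b_w$ is the sum of the $e_{w'}$ over the distinct words $w'$ obtained by permuting letters inside the runs of $w$.

For example, $2121$ has runs $2$, $12$ and $1$. Its type is $(2,1)$, and $b_{2121}=e_{2121}+e_{2211}$. In general $b_w$ equals $e_w$ plus lexicographically larger words of the same length, so the $b_w$ form a basis of $T^D$.

### 2.2 Model

Let $\chi$ be the $N\times s$ matrix with rows $\mathcal S^D(X_i)$. The truncated model of Frévent (2023) is
$$
\mathbf Y=\rho^*V\mathbf Y+\chi\gamma^*+\boldsymbol\varepsilon . \tag{1}
$$
Here $V=(v_{ij})$ is a deterministic matrix depending on $N$. The fixed tensor $\gamma^*=(\gamma^*_\emptyset,B^*)\in T^D$ consists of an intercept and slopes. We write
$$
f(X)=\langle\gamma^*,\mathcal S^D(X)\rangle,\qquad S(\rho)=I_N-\rho V,\qquad H=I_N-\mathbf 1\mathbf 1^\top/N .
$$
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The positive constants $c,C$ do not depend on $N$, and $\asymp$ means equality up to such constants.

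#### 2.2.1 Curves with an arbitrary law

**Estimation**

For $\lambda_N\ge0$, let $(\hat\sigma^2,\hat\rho,\hat\gamma)$ be a global maximizer over $(0,\infty)\times\mathcal R\times T^D$ of the PenSSAR criterion
$$
Q_N(\sigma^2,\rho,\gamma)=-\frac N2\ln(2\pi\sigma^2)+\ln|\det S(\rho)|-\frac{\|S(\rho)\mathbf Y-\chi\gamma\|^2}{2\sigma^2}-N\lambda_N\|B\|^2 .
$$
Under the assumptions below, it exists with probability tending to one. For $\lambda_N=0$ it is the quasi-maximum likelihood estimator.

**Definition 3** (Exact rate). Let $\tau=\tau(\rho,\gamma)$ be a parameter. A rate $\epsilon_N$ *cannot be improved* for $\tau$ if there are $c>0$ and alternatives $(\rho_N,\gamma_N)\in\mathcal R\times T^D$ with the following property. For Gaussian disturbances of known variance and all large $N$, every estimator $\tilde\tau$ satisfies
$$
\mathbb P(|\tilde\tau-\tau|\ge c\,\epsilon_N)\ge c
$$
under at least one of $(\rho^*,\gamma^*)$ and $(\rho_N,\gamma_N)$. The rate is *exact* if, in addition, $\tau(\hat\rho,\hat\gamma)-\tau(\rho^*,\gamma^*)=O_{\mathbb P}(\epsilon_N)$ for all disturbances allowed below.

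**Assumptions and results**

We assume that (**Assumptions I**):

- i. The $\varepsilon_i$ are i.i.d., centered and independent of the curves, with variance $\sigma^{2*}>0$ and a finite fourth moment.
- ii. The $X_i$ are i.i.d., and $f(X_1)$ is not almost surely constant. The laws of $X_1$ and $\varepsilon_1$ do not depend on $N$.
- iii. $V$ has zero diagonal, $V\mathbf 1=\mathbf 1$, and $|v_{ij}|\le C/h_N$ with $1\le h_N\le N$. Its absolute row and column sums are bounded.
- iv. $\mathcal R\subset(-1,1)$ is a compact interval with $\rho^*$ in its interior, and $\sup_{\rho\in\mathcal R}\|S(\rho)^{-1}\|\le C$.
- v. $\|HV\|_F^2\ge cN/h_N$.

For $h_N=o(N)$, Assumption I(v) only says that $\|V\|_F^2\asymp N/h_N$. No moment of the curves is assumed. For $a>0$, let
$$
\psi_N(a)=N\,\mathbb E\min\left\{\frac{(f(X_1)-f(X_2))^2}{a^2},\,1\right\}.
$$
We call a sequence $a_N>0$ a *scale* if
$$
\lim_{x\downarrow0}\liminf_N\psi_N(xa_N)=\infty\qquad\text{and}\qquad\lim_{x\to\infty}\limsup_N\psi_N(xa_N)=0 .
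$$

**Theorem 1.** *Under Assumptions I, let $a_N$ be any positive sequence.*

*(i) If $\psi_N(a_N)\to\infty$ and $\lambda_N=0$, then $\hat\rho-\rho^*=o_{\mathbb P}(\sqrt{h_N}/a_N)$.*

*(ii) If $\psi_N(a_N)=O(1)$, the rate $\sqrt{h_N}/a_N$ cannot be improved for $\rho$, even when $B^*$ is known.*

*(iii) If $a_N$ is a scale and $\lambda_N=O(N^{-1/2})$, then $\sqrt{h_N}/a_N$ is the exact rate for $\rho$, and $\|H\chi(\hat\gamma-\gamma^*)\|=O_{\mathbb P}(1)$.*

*Remark 1.* By monotone convergence, $\psi_N(x\sqrt N)\to2\,\mathbb V(f(X_1))/x^2$. If this variance is finite, $\sqrt N$ is a scale and $\sqrt{h_N/N}$ is exact. If it is infinite, the quasi-maximum likelihood estimator is strictly faster.

#### 2.2.2 Piecewise linear curves with heavy-tailed increments

**Assumptions and results**

For fixed $m\ge1$ and $\nu>0$, we assume that (**Assumptions II**):

- i. $X_1$ is piecewise linear, with successive increments $\xi_1,\dots,\xi_m\in\mathbb R^p$.
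- ii. The joint density of the increments lies between two positive multiples of $\prod_{l=1}^m(1+\|x_l\|)^{-p-\nu}$.

This covers interpolated random walks with multivariate Student steps. They are not square-integrable when $\nu\le2$. Let $\mathcal W$ be the set of words of length at most $D$ with at most $m$ runs, and let $\mathcal W^+=\mathcal W\setminus\{\emptyset\}$. For a word $w$ of type $(r,j)$, put
$$
a_N(w)=a_N(r,j)=\begin{cases}N^{1/2}&\text{if }2r<\nu,\\ (N\ln^jN)^{1/2}&\text{if }2r=\nu,\\ (N\ln^{j-1}N)^{r/\nu}&\text{if }2r>\nu.\end{cases}
$$
For large $N$, this is nondecreasing in the type.

**Theorem 2.** *Under Assumptions II, with i.i.d. curves, for every $\eta>0$ there is $L$ such that, for large $N$ and with probability at least $1-\eta$,*
$$
\frac1L\sum_{w\in\mathcal W}a_N(w)^2\langle\gamma,b_w\rangle^2\le\|\chi\gamma\|^2\le L\sum_{w\in\mathcal W}a_N(w)^2\langle\gamma,b_w\rangle^2\qquad\text{for all }\gamma\in T^D .
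$$
*In particular, the nonzero eigenvalues of $\chi^\top\chi$ have, in probability, the exact orders $a_N(w)^2$, $w\in\mathcal W$.*

**Theorem 3.** *Suppose that Assumptions I and II hold and that $\lambda_N=O(N^{-1/2})$.*

*(i) The exact rate for $\rho$ is $\sqrt{h_N}/a_N^*$, where*
$$
a_N^*=\max\{a_N(w):w\in\mathcal W^+,\ \langle\gamma^*,b_w\rangle\ne0\}.
$$

*(ii) For every nonzero $z=\sum_{w\in\mathcal W^+}z_wb_w$, the exact rate for $\langle\gamma,z\rangle$ is $1/\min\{a_N(w):z_w\ne0\}$.*

*Remark 2.* The signature lies in the span of the $b_w$, $w\in\mathcal W$ (Lemma 4), so (ii) covers all identifiable combinations of slopes. For example, let $m,D\ge2$ and $\nu<2$. Then $\gamma_{12}+\gamma_{21}$ has exact rate $N^{-2/\nu}$, whereas $\gamma_{12}$ and $\gamma_{21}$ each have exact rate $(N\ln N)^{-1/\nu}$.

#### 2.2.3 Truncation below the true order

**Estimation**

Fix a working order $D_0<D$. Let $\check\rho$ be obtained by maximizing $Q_N$ with $\gamma$ restricted to a linear subspace of $T^{D_0}$. Both the subspace and $\lambda_N\ge0$ may depend on the data. This includes the PenSSAR criterion with an order selected in $\{1,\dots,D_0\}$. It also includes the ProjSSAR, with a free intercept, on any number of principal components of the raw or standardized signature of order $D_0$.

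**Assumptions and results**

Let $N$ be a multiple of 3, and let $V$ be block diagonal with blocks
$$
\begin{pmatrix}0&1&0\\ 1/2&0&1/2\\ 0&1&0\end{pmatrix}.
$$

**Theorem 4.** *For these weights, suppose that Assumptions I and II hold and that $\rho^*\neq0$. Let $(r,j)$ be the largest type of a word $w\in\mathcal W^+$ with $\langle\gamma^*,b_w\rangle\neq0$. If $2r>\nu$ and $j>D_0$, then for some $c>0$,*
$$
\liminf_N\mathbb P(|\check\rho-\rho^*|\ge c)>0 .
$$

*Remark 3.* Such models exist for all $\nu$ and $D_0$. Take $r>\max(1,\nu/2)$, $m=j=D_0+1$ and $D=rj$. Let $w$ consist of $j$ copies of the word $1\cdots12$ of length $r$, and let $\gamma^*$ be the element of the dual basis associated with $b_w$. Another example is $\nu<2$, $m=D=2$, $D_0=1$ and $f=\mathcal S_{21}-\mathcal S_{12}$.

## 3 Consequences for the rates

### 3.1 Coefficients of a given order

**Corollary 1.** *Under the assumptions of Theorem 3, let $m\ge D$ and $1\le d\le D$. The exact rate for the vector $(\gamma_w)_{|w|=d}$ is $1/a_N(1,d)$ if $d\le p$, and $1/a_N(2,\lceil d/p\rceil-1)$ if $d>p$.*

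Outside the boundary cases $\nu\in\{2,4\}$, this gives the following rates.

| | $\nu<2$ | $2<\nu<4$ | $\nu>4$ |
|---|---|---|---|
| $d\le p$ | $(N\ln^{d-1}N)^{-1/\nu}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $d>p$ | $(N\ln^{\lceil d/p\rceil-2}N)^{-2/\nu}$ | $(N\ln^{\lceil d/p\rceil-2}N)^{-2/\nu}$ | $N^{-1/2}$ |

For $\nu<4$, the power of $N$ changes only once as $d$ grows. The reason is that a strictly decreasing word has at most $p$ letters, while words with runs of length at most two exist in every length.

### 3.2 Dense weights

Consider two districts of $N/2$ units, each unit giving equal weights to the other units of its district. Assumptions I(iii)–(v) hold with $h_N=N$, since $V$ is symmetric, stochastic and fixes the contrast between the districts.

Suppose that Assumptions I(i)–(ii) hold. If $f(X_1)$ has finite variance, Remark 1 shows that no estimator of $\rho^*$ is uniformly consistent. If $f(X_1)$ has infinite variance, the quasi-maximum likelihood estimator is consistent.

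## 4 Application to oscillating curves

Bounded curves can also have heavy-tailed signatures. Model 5 of Frévent (2023) uses the channels
$$
Z^{(k)}(t)=\beta_{k1}+10\beta_{k2}\sin(2\pi t/\beta_{k3})+10(t-\beta_{k4})^3,
$$
with independent $\beta_{kl}$ uniform on $[0,1]$. They satisfy $|Z^{(k)}|\le21$. We consider these curves in continuous time, whereas that study samples them on a grid and uses another response.

Let $\mathcal A=\mathcal S_{12}(Z)-\mathcal S_{21}(Z)$. By the shuffle identity, $\mathcal A^q$ is a linear function of $\mathcal S^{2q}(Z)$ for every integer $q\ge1$.

**Corollary 2.** *We have $\mathbb P(|\mathcal A|>x)\asymp x^{-3}$ as $x\to\infty$. In particular, some signature coefficients of order 4 have infinite variance. If $f=\mathcal A^q$ with $q\ge2$, Assumptions I hold and $\lambda_N=O(N^{-1/2})$, then the exact rate for $\rho$ is $\sqrt{h_N}\,N^{-q/3}$.*

## 5 Discussion

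When the truncation order is large enough, the signatures-based model needs no integrability of the curves. Heavy tails then improve on the classical rates, by an amount that Theorems 1 and 3 determine exactly. When the order is too small, Theorem 4 shows that heavy tails can destroy consistency. One large omitted term then acts like heteroskedasticity, which is known to bias the Gaussian likelihood in spatial autoregressions (Lin and Lee, 2010).

The results concern independent curves, a fixed order and a global maximizer of the criterion. They do not cover the convergence of the iterative PenSSAR algorithm or a growing number of projections. Theorem 1 applies after any preprocessing of the individual curves. The description by runs allows an added basepoint, provided the additional increment satisfies Assumptions II, but we have not obtained its analogue with a deterministic time channel.

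## References

- Ahmed, M.-S., Broze, L., Dabo-Niang, S. and Gharbi, Z. (2022). Quasi-maximum likelihood estimators for functional linear spatial autoregressive models. In *Geostatistical Functional Data Analysis*, 286–328.
- Bayer, C. and Kellermann, J. (2026). Statistical guarantees for signature kernel ridge regression. arXiv:2611.17934.
- Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* 40.
- Davis, R. A. and Wu, W. (1997). M-estimation for linear regression with infinite variance. *Probab. Math. Statist.* 17.
- Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.
- Fermanian, A. (2022). Functional linear regression with truncated signatures. *J. Multivariate Anal.* 192.
- Frévent, C. (2023). A functional spatial autoregressive model using signatures. arXiv:2303.12378.
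- Hayes, A. and Levin, K. (2024). Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772.
- Horvath, B., Su, W., Su, W., Wang, B. and Zhang, R. (2026). How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865.
- Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica* 72.
- Lin, X. and Lee, L.-F. (2010). GMM estimation of spatial autoregressive models with unknown heteroskedasticity. *J. Econometrics* 157.
- Lotter, F. and Preiß, R. (2026). Piecewise symmetric tensors. arXiv:2607.04712.
- Roby, N. (1970). L'algèbre $h$-extérieure d'un module libre. *Bull. Sci. Math.* 94.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix

Write $h=h_N$, $n=N/h$, $\mathbf f=\chi\gamma^*$, $\tilde f=f(X_1)-f(X_2)$, $S=S(\rho^*)$ and $G=S^{-1}V$. Let $K_t=I_N-tG=S(\rho^*+t)S^{-1}$. Let $M$ be the orthogonal projection onto the complement of the column space of $\chi$, and let $(\mathbf e_i)$ be the canonical basis of $\mathbb R^N$. Assumptions I(iii)–(iv) give
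$$
\|G\|\le C,\qquad\|G\mathbf e_j\|^2\le C/h,\qquad\|G\|_F^2\le Cn,\qquad G\mathbf 1=(1-\rho^*)^{-1}\mathbf 1. \tag{2}
$$
Since $\tilde f$ is not almost surely zero,
$$
\psi_N(a)\ge cN\min(a^{-2},1). \tag{3}
$$
Let $f_0$ be a median of $f(X_1)$. The symmetrization inequality $\mathbb P(|f(X_1)-f_0|>x)\le2\,\mathbb P(|\tilde f|>x)$ and the bound $(x-y)^2\le2x^2+2y^2$ give
$$
\tfrac14\psi_N(a)\le N\,\mathbb E\min\{(f(X_1)-f_0)^2/a^2,1\}\le2\psi_N(a). \tag{4}
$$

**Lemma 1.** *Under Assumptions I, for large $N$ and all $a>0$,*
$$
\mathbb P\big(\|MG\mathbf f\|\le a/\sqrt h\big)\le C\psi_N(a)^{-1/2}+C/N .
$$

### A Proof of Lemma 1

We split the units in two groups to remove the dependence between $M$ and $\mathbf f$.

**Step 1: off-diagonal entries.** Write $A=HG=\Lambda+A_0$, where $\Lambda$ is diagonal and $A_0$ has zero diagonal. Since $HS\mathbf 1=0$,
$$
HV=HSA=HS\Lambda+HSA_0 .
$$
The diagonal entries of $HV$ are $O(1/N)$, and those of $HS=H-\rho^*HV$ are $1+O(1/N)$. Comparing diagonals gives $\|\Lambda\|_F\le C(N^{-1/2}+\|A_0\|_F)$. By Assumption I(v), $c\sqrt n\le\|HV\|_F\le C\|A\|_F$. Hence $\|A_0\|_F^2\ge cn$ for large $N$.

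**Step 2: a partition.** For a partition $(I,J)$ of the units, let $H_I$ be the centering matrix on $\mathbb R^I$. If $I\neq\emptyset$, then
$$
\|H_IG_{IJ}\|_F^2=\frac1{|I|}\sum_{j\in J}\ \sum_{i<i'\text{ in }I}(A_{ij}-A_{i'j})^2 ,
$$
and we give this quantity the value 0 if $I=\emptyset$. The columns of $A$ sum to zero, so
$$
\sum_{i<i',\ i,i'\ne j}(A_{ij}-A_{i'j})^2=(N-1)\sum_{i\ne j}A_{ij}^2-A_{jj}^2 .
$$
For a uniformly random partition, the mean of $\|H_IG_{IJ}\|_F^2$ is therefore at least
$$
\frac{(N-1)\|A_0\|_F^2-\|\Lambda\|_F^2}{8N}\ge cn .
$$
The variable is at most $Cn$, and $\mathbb P(|I|<N/4)\to0$. We can thus fix a deterministic partition with $|I|\ge N/4$ and $\|H_IG_{IJ}\|_F^2\ge cn$.

**Step 3: removing the design.** Let $\chi_I$ consist of the rows of $\chi$ indexed by $I$, and let $P_I$ project onto the column space of $H_I\chi_I$. By exchangeability, $\mathbb EP_I$ commutes with all permutations. It annihilates $\mathbf 1$ and has trace at most $s$, so it is a multiple of $H_I$ with coefficient at most $s/(|I|-1)$.

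By Markov's inequality, with probability at least $1-C/N$, the matrix $W=(H_I-P_I)G_{IJ}$ satisfies $\|W\|_F^2\ge cn$. Its columns satisfy $\|W_j\|^2\le C/h$. Keeping only the rows in $I$ gives
$$
\|MG\mathbf f\|=\min_\delta\|G\mathbf f-\chi\delta\|\ge\|z+W\mathbf f_J\|,\qquad z=(H_I-P_I)G_{II}\mathbf f_I .
$$
Both $z$ and $W$ depend only on the curves in $I$. We condition on these curves, on the event $\|W\|_F^2\ge cn$.

**Step 4: anti-concentration.** We follow the characteristic function method of Esseen (1968). Let $\varphi$ be the characteristic function of $f(X_1)$, let $g$ be a standard Gaussian vector in $\mathbb R^I$, and put $u_j=\sqrt h\,W_j/a$. Let $\mu$ be half the sum of the laws of the vectors $\tilde fu_j$, $j\in J$, with $\tilde f$ having its unconditional law. Using $|\varphi|\le\exp(-(1-|\varphi|^2)/2)$, we get
$$
\begin{aligned}
\mathbb P\big(\|z+W\mathbf f_J\|\le a/\sqrt h\big)&\le\sqrt e\ \mathbb E\exp\left(-\frac{h\|z+W\mathbf f_J\|^2}{2a^2}\right)
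\le\sqrt e\ \mathbb E\prod_{j\in J}|\varphi(\langle g,u_j\rangle)|\\
&\le\sqrt e\ \mathbb E\exp\left(-\int(1-\cos\langle g,x\rangle)\,\mathrm d\mu(x)\right).
\end{aligned}
$$
Since $h\|W_j\|^2\le C$ and $\sum_jh\|W_j\|^2\ge cN$, we have $L:=\int\min(\|x\|^2,1)\,\mathrm d\mu\ge c\psi_N(a)$. Jensen's inequality for the probability measure $L^{-1}\min(\|x\|^2,1)\,\mathrm d\mu$ bounds the last expectation by
$$
\sup_{y>0}\ \mathbb E\exp\left(-L\,\frac{1-\cos(yg_1)}{\min(y^2,1)}\right),
$$
where $g_1$ is a standard Gaussian variable.

Split the line into intervals of length $2\pi/y$ centered at the points $2\pi k/y$. On the $k$-th interval the integrand is at most $\exp(-cL\max(1,y^2)(g_1-2\pi k/y)^2)$, whose Lebesgue integral is at most $C/(\sqrt L\max(1,y))$. The suprema of the Gaussian density over these intervals have sum at most $C(1+y)$. The expectation is thus at most $C/\sqrt L$. ∎

**Lemma 2.** *Under Assumptions I, if $\psi_N(a)\le N/4$, there are a number $\bar f$ and an event $\Omega$, determined by the curves, such that*
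$$
\mathbb P(\Omega)\ge e^{-4\psi_N(a)}\qquad\text{and}\qquad\mathbb E\big[\|G(\mathbf f-\bar f\mathbf 1)\|^2\mid\Omega\big]\le C\psi_N(a)\,a^2/h .
$$

### B Proof of Lemma 2

Let $\Omega=\{\max_i|f(X_i)-f_0|\le a\}$. By (4), $\mathbb P(\Omega)\ge(1-2\psi_N(a)/N)^N\ge e^{-4\psi_N(a)}$. Given $\Omega$, the $f(X_i)$ are i.i.d. with some mean $\bar f$ and, again by (4), variance at most $4a^2\psi_N(a)/N$. The conditional expectation is this variance multiplied by $\|G\|_F^2\le CN/h$. ∎

### C Proof of Theorem 1

**A basic inequality.** Let $\Pi$ be the orthogonal projection onto the linear span of the support of $\mathcal S^D(X_1)-\mathcal S^D(X_2)$. Replacing $B^*$ by $\Pi B^*$ and adjusting the intercept leaves $\mathbf f$ unchanged almost surely. We may therefore assume $B^*=\Pi B^*$.

Put $t=\rho-\rho^*$, $\delta=\gamma-\gamma^*$ and $u=tG\mathbf f+\chi\delta$. Then $S(\rho)\mathbf Y-\chi\gamma=K_t\boldsymbol\varepsilon-u$. After optimizing over $\sigma^2$, maximizing $Q_N$ amounts to minimizing
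$$
\|K_t\boldsymbol\varepsilon-u\|^2\,|\det K_t|^{-2/N}\,e^{2\lambda_N\|B\|^2}. \tag{5}
$$
The vector $u$ lies in the span of $G\mathbf f$ and the columns of $\chi$. This space has dimension at most $s+1$ and is independent of $\boldsymbol\varepsilon$. Its orthogonal projection $P$ therefore satisfies $\sup_t\|PK_t\boldsymbol\varepsilon\|=O_{\mathbb P}(1)$.

Since $\|K_t^{-1}\|\le C$, the residual norm in (5) is bounded away from zero with probability tending to one. Moreover, (5) is continuous and coercive in $\gamma$ (modulo $\ker\chi$ when $\lambda_N=0$). Hence a maximizer exists. From now on, $t,\delta,u$ denote their values at the maximizer.

We compare (5) with its value at $(\rho^*,\gamma^*)$, using three facts.

- The arithmetic-geometric mean inequality gives $|\det K_t|^{2/N}\le\|K_t\|_F^2/N$.
- We have $\|B^*\|^2-\|\hat B\|^2\le\min(\|B^*\|^2,2\|B^*\|\|\Pi\delta\|)$. For bounded $\lambda_N$, it follows that $e^{2\lambda_N(\|B^*\|^2-\|\hat B\|^2)}\le1+C\lambda_N\|\Pi\delta\|$.
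- Writing $A^\circ=A-\mathrm{tr}(A)I_N/N$, we have
$$
\|K_t\boldsymbol\varepsilon\|^2-\frac{\|\boldsymbol\varepsilon\|^2\|K_t\|_F^2}N=-2t\,\boldsymbol\varepsilon^\top G^\circ\boldsymbol\varepsilon+t^2\boldsymbol\varepsilon^\top(G^\top G)^\circ\boldsymbol\varepsilon=|t|\,O_{\mathbb P}(\sqrt n).
$$
Indeed, both quadratic forms are centered and have variance at most $Cn$, by (2) and Assumption I(i).

Expanding the square in (5) now gives
$$
\|u\|^2\le O_{\mathbb P}(1)\big(\|u\|+|t|\sqrt n+N\lambda_N\|\Pi\delta\|\big).
$$
Also, $|t|\,\|MG\mathbf f\|=\|Mu\|\le\|u\|$. By Lemma 1 and (3), $\sqrt n/\|MG\mathbf f\|=O_{\mathbb P}(1)$. Consequently
$$
\|u\|^2\le O_{\mathbb P}(1)\big(\|u\|+N\lambda_N\|\Pi\delta\|\big),\qquad|t|\le\|u\|/\|MG\mathbf f\|. \tag{6}
$$

**Proof of (i).** With $\lambda_N=0$, (6) gives $\|u\|=O_{\mathbb P}(1)$. For each $x\ge1$, we have $\psi_N(xa_N)\ge x^{-2}\psi_N(a_N)\to\infty$. Lemma 1 shows that $\sqrt h\,\|MG\mathbf f\|/a_N\to\infty$ in probability, which proves (i).

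**Proof of (ii).** By (3), $a_N\ge c\sqrt N$ for large $N$. Put $t=c_0\sqrt h/a_N$. Since $h\le N$, we can fix $c_0>0$ so small that $\rho^*+t\in\mathcal R$ and $t\|G\|\le1/2$. Take $\Omega$ and $\bar f$ from Lemma 2 with $a=a_N$.

The alternative is $\rho_N=\rho^*+t$, with the same slopes and with the intercept decreased by $t\bar f/(1-\rho^*)$. For this alternative, $u=tG(\mathbf f-\bar f\mathbf 1)$. Given the curves, the Kullback–Leibler divergence of the true Gaussian law with respect to the alternative is
$$
\frac{\|K_t\|_F^2-N}2-\ln\det K_t+\frac{\|u\|^2}{2\sigma^{2*}}
=\frac{t^2\|G\|_F^2}2+\sum_{k\ge2}\frac{t^k\,\mathrm{tr}(G^k)}k+\frac{\|u\|^2}{2\sigma^{2*}} .
$$
We have $|\mathrm{tr}(G^k)|\le\|G\|^{k-2}\|G\|_F^2$. By Lemma 2, the divergence between the two laws of the data given $\Omega$ is thus at most $Ct^2(n+a_N^2/h)\le C$.

The Bretagnolle–Huber inequality states that the two error probabilities of any test have sum at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Chapter 2). Apply it, given $\Omega$, to the test that selects the value of $\rho$ nearest to an estimator. This test errs only if the estimation error is at least $t/2$. As $\mathbb P(\Omega)\ge c$, (ii) follows.

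**Proof of (iii).** A scale satisfies $\psi_N(a_N)\le x^2\psi_N(xa_N)=O(1)$ for a fixed large $x$, so (ii) applies. Apply Lemmas 1 and 2 at $a=xa_N$, with $x$ small and large respectively. As $HG\mathbf 1=0$, they give
$$
\|MG\mathbf f\|^{-1}=O_{\mathbb P}(\sqrt h/a_N),\qquad\|HG\mathbf f\|=O_{\mathbb P}(a_N/\sqrt h).
$$
Therefore
$$
\|H\chi\delta\|\le\|u\|+|t|\,\|HG\mathbf f\|\le O_{\mathbb P}(1)\|u\|. \tag{7}
$$

Let $\Delta_i=\mathcal S^D(X_{2i})-\mathcal S^D(X_{2i-1})$. For a fixed large $L$, the matrix $\mathbb E[\Delta_1\Delta_1^\top;\|\Delta_1\|\le L]$ is positive definite on the range of $\Pi$. By the law of large numbers, with probability tending to one and simultaneously for all $\delta$,
$$
\|H\chi\delta\|^2\ge\frac12\sum_{i\le N/2}\langle\delta,\Delta_i\rangle^2\ge cN\|\Pi\delta\|^2 .
$$
Together with (7) and $\lambda_N=O(N^{-1/2})$, this gives $N\lambda_N\|\Pi\delta\|\le O_{\mathbb P}(1)\|u\|$. Then (6) yields $\|u\|=O_{\mathbb P}(1)$, and both conclusions follow from (6) and (7). ∎

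We now turn to Assumptions II. Let $\mathcal P$ be the space of polynomials of degree at most $D$ in the coordinates of $(\xi_1,\dots,\xi_m)$. For $\mathbf k\in\mathbb N^m$, let $F_{\mathbf k}$ be the part of $F\in\mathcal P$ that is homogeneous of degree $k_l$ in each $\xi_l$, and let $|F_{\mathbf k}|$ be its largest absolute coefficient.

The type of $\mathbf k\ne0$ is $(r,j)$, where $r=\max_lk_l$ and $j=\#\{l:k_l=r\}$. The type of $0$ is $(0,0)$. This defines $a_N(\mathbf k)$. Writing $F(X_i)$ for the value of $F$ at the increments of $X_i$, put
$$
\|F\|_N=\max_{\mathbf k}a_N(\mathbf k)|F_{\mathbf k}|,\qquad\|F\|_{\mathrm{emp}}^2=\sum_{i=1}^NF(X_i)^2,\qquad\kappa=\min(2,\nu/D).
$$

**Lemma 3.** *Suppose that the curves are i.i.d. and satisfy Assumptions II.*

*(a) There are $c,C$ such that, for every $x\ge1$, all $N\ge N_0(x)$ and all $F\in\mathcal P$ with $\|F\|_N=1$,*
$$
N\,\mathbb E\min(F^2/x^2,1)\le Cx^{-\kappa},\qquad N\,\mathbb E\min(x^2F^2,1)\ge cx^\kappa .
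$$

*(b) For every $\eta>0$ there is $L$ such that, for large $N$ and with probability at least $1-\eta$, we have $L^{-1}\|F\|_N\le\|F\|_{\mathrm{emp}}\le L\|F\|_N$ for all $F\in\mathcal P$.*

### D Proof of Lemma 3

**(a)** Let $R_l,U_l$, $1\le l\le m$, be independent, with $\mathbb P(R_l>y)=y^{-\nu}$ for $y\ge1$ and $U_l$ uniform on the unit ball of $\mathbb R^p$. The density of $R_lU_l$ is proportional to $\max(1,\|x\|)^{-p-\nu}$. Expectations of nonnegative functions thus change by bounded factors if we take $\xi_l=R_lU_l$, which we do.

On $\mathcal P$, the largest absolute coefficient, the supremum over the product of unit balls and the $L^2$ norm under $U=(U_l)$ are equivalent norms. It follows that, uniformly in $F$,
$$
\mathbb E\min(F(U)^2,1)\asymp\min\big(\max_{\mathbf k}|F_{\mathbf k}|^2,1\big).
$$
For the lower bound, one first divides $F$ by its supremum if the latter exceeds 1. Apply this given $(R_l)$, and write $R^{\mathbf k}=\prod_lR_l^{k_l}$. As there are finitely many $\mathbf k$,
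$$
\mathbb E\min(F^2,1)\asymp\max_{\mathbf k}\phi_{\mathbf k}(|F_{\mathbf k}|),\qquad
\phi_{\mathbf k}(v):=\mathbb E\min\{(vR^{\mathbf k})^2,1\}=2v^2\int_0^{1/v}y\,\mathbb P(R^{\mathbf k}>y)\,\mathrm dy. \tag{8}
$$

Let $\mathbf k\neq0$ have type $(r,j)$. A product of $j$ of the $R_l$ has tail $y^{-\nu}\sum_{i<j}(\nu\ln y)^i/i!$. The factors of $R^{\mathbf k}$ with $k_l<r$ are at least 1 and have a finite moment of order $\nu/r$. Conditioning on them gives $\mathbb P(R^{\mathbf k}>y)\asymp y^{-\nu/r}\ln^{j-1}y$ for $y\ge2$. Hence, for $0<v\le1/4$,
$$
\phi_{\mathbf k}(v)\asymp\begin{cases}v^2&\text{if }2r<\nu,\\ v^2\ln^j(1/v)&\text{if }2r=\nu,\\ v^{\nu/r}\ln^{j-1}(1/v)&\text{if }2r>\nu.\end{cases}
$$
The first line also holds for $\mathbf k=0$, for which we set $\nu/r=\infty$. For fixed $y>0$ and $N\ge N_0(y)$, we obtain
$$
N\phi_{\mathbf k}\big(y/a_N(\mathbf k)\big)\asymp y^{\min(2,\nu/r)},
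$$
with constants independent of $y$. If $\|F\|_N=1$, then $|F_{\mathbf k}|\le1/a_N(\mathbf k)$ for all $\mathbf k$, with equality for at least one. Taking $y=1/x$ and $y=x$ and using (8) proves (a).

**(b)** If $\|F\|_N=1$ and $\|F\|_{\mathrm{emp}}\ge x$, then $\sum_i\min(F(X_i)^2/x^2,1)\ge1$. By (a), this has probability at most $Cx^{-\kappa}$. Apply this bound to the finitely many monomials, each normalized in $\|\cdot\|_N$. The triangle inequality gives $L_1$ such that $\|\cdot\|_{\mathrm{emp}}\le L_1\|\cdot\|_N$ on $\mathcal P$ with probability at least $1-\eta/2$.

For the other direction, let $\|F\|_N=1$ and $\zeta_i=\min(x^2F(X_i)^2,1)$. Since $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$,
$$
\mathbb P(\|F\|_{\mathrm{emp}}<1/x)\le e\,\mathbb Ee^{-\sum_i\zeta_i}\le\exp(1-cx^\kappa/2).
$$
The unit sphere of $\|\cdot\|_N$ has a $1/(2L_1x)$-net with at most $(1+4L_1x)^{\dim\mathcal P}$ points. Fix $x$ so large that the union bound over this net is at most $\eta/2$. Outside the two exceptional events, $\|F\|_{\mathrm{emp}}\ge1/(2x)$ on the whole sphere. ∎

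We say that $w$ is *compatible* with $\mathbf k$ if $|w|=\sum_lk_l$ and $w$ is weakly increasing on each of its consecutive blocks of lengths $k_1,\dots,k_m$.

**Lemma 4.** *Under Assumption II(i), $F^\gamma=\langle\gamma,\mathcal S^D(X)\rangle$ belongs to $\mathcal P$. Uniformly in $\gamma\in T^D$ and in large $N$,*
$$
|F^\gamma_{\mathbf k}|\asymp\max_{w\text{ compatible with }\mathbf k}|\langle\gamma,b_w\rangle|
\qquad\text{and}\qquad
\|F^\gamma\|_N\asymp\max_{w\in\mathcal W}a_N(w)|\langle\gamma,b_w\rangle| .
$$

### E Proof of Lemma 4

Chen's identity for piecewise linear paths reads
$$
\mathcal S^D(X)=\sum_{k_1+\dots+k_m\le D}\frac{\xi_1^{\otimes k_1}\otimes\dots\otimes\xi_m^{\otimes k_m}}{k_1!\cdots k_m!}.
$$
By polarization, as the increments vary, the term indexed by $\mathbf k$ spans the space $\Sigma_{\mathbf k}$ of tensors that are symmetric within each block. Its dimension is $\prod_l\binom{k_l+p-1}{k_l}$, which is the number of compatible words.

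If $w$ is compatible with $\mathbf k$, every block lies inside a run of $w$, so $b_w\in\Sigma_{\mathbf k}$. These $b_w$ are linearly independent, and hence form a basis of $\Sigma_{\mathbf k}$. The two sides of the first assertion are therefore seminorms of $\gamma$ with the same kernel $\Sigma_{\mathbf k}^\perp$. In finite dimension they are equivalent.

A word is compatible with some $\mathbf k$ exactly when it belongs to $\mathcal W$. Since blocks lie inside runs, the type of such a $\mathbf k$ is at most that of $w$. Equality holds when $\mathbf k$ lists the run lengths of $w$, followed by zeros. Thus $a_N(w)$ is the maximum of $a_N(\mathbf k)$ over the compatible $\mathbf k$. Exchanging the two maxima gives the second assertion. ∎

### F Proof of Theorem 2

We have $\|\chi\gamma\|=\|F^\gamma\|_{\mathrm{emp}}$, so the inequalities follow from Lemmas 3(b) and 4. The map $\gamma\mapsto(\langle\gamma,b_w\rangle)_{|w|\le D}$ is invertible and does not depend on $N$. The statement on the eigenvalues then follows from the Courant–Fischer formula. ∎

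### G Proof of Theorem 3

**(i)** Since $f$ is not constant, $a_N^*$ is well defined, and $a_N^*\ge\sqrt N$. Lemma 4 gives $\|f-f_0\|_N\asymp a_N^*$. By (4) and Lemma 3(a), $a_N^*$ is a scale, and Theorem 1(iii) applies.

**(ii)** Let $\delta=\hat\gamma-\gamma^*$. Theorem 1(iii) gives $\|H\chi\delta\|=O_{\mathbb P}(1)$. Now $H\chi\delta=\chi(\delta+ye_\emptyset)$ for some random number $y$, and Theorem 2 is uniform in $\gamma$. Hence $a_N(w)\langle\delta,b_w\rangle=O_{\mathbb P}(1)$ for every $w\in\mathcal W^+$, which is the upper bound.

For the lower bound, let $w_0$ have the smallest type among the words with $z_w\ne0$. Define $\delta_N$ by $\langle\delta_N,b_{w_0}\rangle=1/a_N(w_0)$ and $\langle\delta_N,b_w\rangle=0$ for $w\ne w_0$. The alternative $(\rho^*,\gamma^*+\delta_N)$ changes $\langle\gamma,z\rangle$ by $z_{w_0}/a_N(w_0)$.

Given the curves, the divergence is $\|\chi\delta_N\|^2/(2\sigma^{2*})$. By Theorem 2, it is bounded by a constant on an event of probability at least $1/2$. We conclude by the Bretagnolle–Huber inequality, as in Theorem 1(ii). ∎

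### H Proof of Theorem 4

Put $a=a_N(r,j)$. Then $\|f\|_N\asymp a$ and $a/\sqrt N\to\infty$.

**Step 1: extreme curves that look ordinary at order $D_0$.** We claim that for every $L$ there are $c_L>0$ and sets $\mathcal E_N$ of increments, of probability at least $c_L/N$, on which, uniformly,
$$
|f|\ge La\qquad\text{and}\qquad\sup\{|F|:\deg F\le D_0,\ \|F\|_N\le1\}=o(1). \tag{9}
$$
We may again take $\xi_l=R_lU_l$. By Lemma 4, there is $\mathbf k$ of type $(r,j)$ with $f_{\mathbf k}\ne0$. Let $J=\{l:k_l=r\}$, $\beta=1/(2j\nu)$ and $T=(L'a)^{1/r}$, where $L'\ge1$ is fixed. Consider the event
$$
R_l\ge N^\beta\ \ (l\in J),\qquad R_l\le2\ \ (l\notin J),\qquad T\le\prod_{l\in J}R_l\le2T .
$$
The corresponding region for $(\ln R_l)_{l\in J}$ has volume at least $c\ln^{j-1}N$, and the density there is at least $cT^{-\nu}$. The event thus has probability at least $cL'^{-\nu/r}/N$.

Given such radii, the polynomial $U\mapsto f(R_1U_1,\dots,R_mU_m)$ has a coefficient of size at least $cL'a$. Its $L^2$ and supremum norms are comparable, so its absolute value exceeds $c'L'a$ with probability at least $c'$. Taking $L'$ large gives the first part of (9).

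Let $\mathbf k'\ne0$ have total degree at most $D_0<j$ and largest entry $r'$. It vanishes at some index of $J$. On the same event,
$$
R^{\mathbf k'}\le C(TN^{-\beta})^{r'}=o(N^{r'/\nu})=o(a_N(\mathbf k')).
$$
The constant term contributes at most $N^{-1/2}$. This proves the second part of (9).

**Step 2: an event of positive probability.** Call a unit *central* if it is the middle unit of its block. For a central unit $i$, let $\Omega_i$ be the event on which:

- $\|\mathbf f-f(X_i)\mathbf e_i\|+\|\boldsymbol\varepsilon\|\le L_0a$;
- $\sum_{l\ne i}F(X_l)^2\ge\|F\|_N^2/L_0^2$ for all $F\in\mathcal P$;
- the increments of the two neighbors of $i$ have norm at most $L_0$.

This event is independent of $X_i$. By Lemma 3(b), applied to $N-1$ curves, we can fix $L_0$ so that $\mathbb P(\Omega_i)\ge1/2$ for large $N$.

Let $E_i$ be the event that $\Omega_i$ holds and the increments of $X_i$ belong to $\mathcal E_N$. For $L>L_0$, the $N/3$ events $E_i$ are disjoint. Their union has probability at least $c_L/6$.

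**Step 3: the criterion on $E_i$.** Let $P_0$ project onto the column space of the design of order $D_0$. For the three units $l$ of the block of $i$, (9) and the definition of $\Omega_i$ give
$$
\|P_0\mathbf e_l\|\le\sup_{F\neq0,\ \deg F\le D_0}\frac{|F(X_l)|}{\|F\|_{\mathrm{emp}}}=o(1).
$$
As $K_t\mathbf e_i$ is supported on this block, $\sup_t\|P_0K_t\mathbf e_i\|=o(1)$.

Let $\Phi(t)$ be the square root of (5), minimized over the chosen subspace. Then $\check\rho-\rho^*$ minimizes $\Phi$. Whatever the subspace and the penalty,
$$
\|(I_N-P_0)K_t(\mathbf f+\boldsymbol\varepsilon)\|\le|\det K_t|^{1/N}\Phi(t)\le\|K_t(\mathbf f+\boldsymbol\varepsilon)\| ,
$$
where the upper bound comes from $\gamma=0$. On $E_i$, the vector $(\mathbf f+\boldsymbol\varepsilon)/f(X_i)$ is within $L_0/L$ of $\mathbf e_i$. Therefore
$$
\sup_t\left|\frac{\Phi(t)}{|f(X_i)|}-\Phi_0(t)\right|\le\frac{CL_0}L+o(1),\qquad\Phi_0(t)=\frac{\|K_t\mathbf e_i\|}{|\det K_t|^{1/N}}. \tag{10}
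$$

The function $\Phi_0$ depends neither on $N$ nor on the central unit. Since $V^3=V$, we have $G=(V+\rho^*V^2)/(1-\rho^{*2})$. Each block of $V^2$ has diagonal $(1/2,1,1/2)$. Hence
$$
\Phi_0'(0)=\frac{\mathrm{tr}(G)}N-G_{ii}=-\frac{\rho^*}{3(1-\rho^{*2})}\ne0 .
$$
There are thus $c>0$ and $t_0\in\mathcal R-\rho^*$ such that $\Phi_0(t)\ge\Phi_0(t_0)+3c$ whenever $|t|\le c$. Fix $L$ so large that the bound in (10) is eventually below $c$. Then $|\check\rho-\rho^*|>c$ on every $E_i$. ∎

### I Proof of Corollary 1

As $m\ge D$, all words of length $d$ belong to $\mathcal W^+$, and their $b_w$ form a basis of the tensors of order $d$. By Theorem 3(ii), it suffices to find the smallest type among them.

A word with $r=1$ is strictly decreasing. It exists exactly when $d\le p$, and its type is $(1,d)$.

Let $d>p$. A word of type $(2,j)$ has exactly $j$ positions where $i_l\le i_{l+1}$. They cut it into $j+1$ strictly decreasing pieces, so $d\le p(j+1)$ and $j\ge\lceil d/p\rceil-1$. The first $d$ letters of the periodic word $p,p-1,\dots,1,p,p-1,\dots$ attain this bound. ∎

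### J Proof of Corollary 2

Let $\omega_k=2\pi/\beta_{k3}$, which has density $2\pi/y^2$ on $[2\pi,\infty)$. Put $u=\omega_1+\omega_2$ and $v=\omega_1-\omega_2$. By integration by parts, the terms of $\mathcal A$ that involve a polynomial part are bounded by a deterministic constant. The remaining term gives
$$
\mathcal A=50\beta_{12}\beta_{22}\int_0^1(u\sin vt-v\sin ut)\,\mathrm dt+O(1)=50\beta_{12}\beta_{22}\,\frac{u(1-\cos v)}v+O(1),
$$
since $|v|\le u$.

For large $x$, the event $|\mathcal A|>x$ forces $u\ge cx$ and $|v|\le Cu/x\le u/2$. The density of $(u,v)$ is of order $u^{-4}$ in this region. Therefore
$$
\mathbb P(|\mathcal A|>x)\le C\int_{cx}^\infty\frac ux\,u^{-4}\,\mathrm du\le Cx^{-3}.
$$
Conversely, $|\mathcal A|>x$ when $1\le v\le2$, $u\ge Cx$ and $\beta_{12},\beta_{22}\ge1/2$. This event has probability at least $cx^{-3}$.

Thus $\mathcal A^2$, a combination of coefficients of order 4, has infinite variance. For $q\ge2$, the variable $f=\mathcal A^q$ has tail of order $x^{-3/q}$, with $3/q<2$. By (4), $\psi_N(a)\asymp Na^{-3/q}$ for large $a$. Hence $N^{q/3}$ is a scale, and Theorem 1(iii) applies. ∎
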